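# Likelihood Is the Only Per-Record Objective That Can Ignore Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors and imputers are often trained on incomplete normal data whose missing mechanism is unknown. Rubin showed that the likelihood can ignore any missing-at-random (MAR) mechanism. We prove a converse. Consider any objective that averages an integrable loss over single records, with discrete or continuous features, an arbitrary parameter space, and no continuity assumption. Suppose that, for every distribution in a neighborhood of a positive histogram, one parameter value is optimal both under a missing-completely-at-random (MCAR) mechanism, such as independent masking, and under its small MAR perturbations. Then the loss at these values is a nonnegative multiple of the negative log-likelihood plus a fixed function of the record. The objective therefore learns either nothing or every observable marginal. For smooth losses, the same rigidity holds within low-dimensional discrete models, including the Ising model on any connected graph.

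We then examine two ways around this result. First, a likelihood-free objective on pairs of records is minimized by the true imputer under every MAR mechanism, and identifies it when complete records have positive probability. Second, letting the weights adapt to the mechanism is exponentially expensive. A method with $d$ weights, batch size $k$, and piecewise Lipschitz updates that is exactly consistent for the mean of one of $m$ binary features, over all distributions and MAR mechanisms with a small missing rate, needs $d\log_2(8k+4)\ge 2^{m-2}$. Under MCAR, $d=k=1$ suffices.

## 1 Introduction

Unsupervised anomaly detection learns what normal data look like and flags records that depart from them. When training records are incomplete, the learner sees the normal distribution only through a missing mechanism. Xiao and Fan [2024] observed that imputing first and detecting afterwards introduces bias. They proposed ImAD, which trains an imputer and a detector jointly with the help of artificially masked pseudo-abnormal samples. In their synthetic experiments, accuracy tends to fall when the artificial mechanism differs from the real one, and they note that the real one is usually unknown.

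This raises a question about the whole end-to-end approach: **which training objectives give the right answer without knowledge of the missing mechanism?**

Under MAR the question is well posed, since neither the ideal imputer nor the ideal detector depends on the mechanism. One valid objective is classical, namely the observed-data likelihood [Rubin, 1976]. It is often intractable, so practice relies on masked reconstruction errors, one-class losses, contrastive losses, and distribution matching. Individual alternatives are known to fail under MAR. One could still hope that a better architecture, regularizer, or pseudo-abnormal distribution would repair them.

We show that no such repair exists for objectives that minimize an average over single records, unless the repaired loss equals the likelihood at its optimum. The paper makes four contributions.

- We characterize the per-record losses whose minimizers do not depend on the MAR mechanism. The result covers both low and high missing rates and needs no regularity in the parameters (Theorem 3.2).
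- We show that restricting to a small discrete model does not help smooth losses, provided the pairwise dependencies of the model can vary freely along a connected graph (Theorem 3.4).
- We give a valid objective that uses two records, four imputer calls, and simulated MCAR masks. No objective with one record and boundedly many calls can replace it (Theorem 3.5 and Corollary 3.3).
- We prove an exponential lower bound on the size of exactly consistent mini-batch methods, even when their weights depend on the mechanism (Theorem 3.6).

## 2 Related Work

**Ignorability** Rubin [1976] gave conditions under which likelihood inference may ignore the mechanism. Recent work enlarges the class of ignorable mechanisms [Morikawa et al., 2026] and obtains nonparametric rates for likelihood methods under MAR [Chérief-Abdellatif and Näf, 2026]. We fix the mechanisms and vary the objective. Frahm et al. [2020] observed that general M-estimators need more than MAR. Semiparametric theory shows that estimating functions unbiased under all MAR mechanisms are conditional expectations of complete-data functions [Gill et al., 1997, van der Laan and Robins, 2003]. That class is large, and equation (7) below is a form of this known fact. Our contribution is that essentially one member of the class comes from a loss. Robins and Ritov [1997] established a curse of dimensionality for unknown mechanisms, and Theorem 3.6(b) adapts their idea.

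**Scoring rules and elicitation** The link between proper losses and concave functions is classical [Savage, 1971]. The logarithmic score has been characterized by locality [Bernardo, 1979] and by data processing [Jiao et al., 2014]. We assume neither, and we assume no relation between the losses on different patterns. Casalaina-Martin et al. [2017] studied the trade-off between parameter dimension and batch size by algebraic methods. Kimpara et al. [2023] used the fact that sample-based losses are polynomials, as does Corollary 3.3(c). The algebraic degree of bivariate missing-data likelihood equations, on which Theorem 3.6(a) builds, was studied by Hoşten and Sullivant [2009].

**Evaluating imputers** Näf et al. [2023, 2024] developed imputation scores and analyzed the distribution shifts that MAR permits. Our two-record objective combines the self-consistency principle of Efron [1967] with the kernel discrepancy of Gretton et al. [2012].

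## 3 Main Results

### 3.1 Problem Formulation and Motivation

Let $m\ge2$ and let $\mathcal X=\prod_{i=1}^m\mathcal X_i$ carry a product probability measure $\mu$. Each factor contains a set of measure strictly between $0$ and $1$. Densities are taken with respect to $\mu$, and $p_S$ is the marginal of $p$ on $S\subseteq[m]$.

A *record* is a pair $a=(S,x_S)$, where the *pattern* $S$ lists the observed features. A *MAR mechanism* is a family of measurable functions with

$$\pi_S(x_S)\ge0,\qquad \sum_S\pi_S(x_S)=1\quad\text{for every }x.$$

It is MCAR if these functions are constant. The law $p^\pi$ of a record has density $\pi_Sp_S$.

Suppose abnormal data have density $q$ and pass through the same mechanism. The most powerful detector then thresholds $q_S/p_S$, because $\pi_S$ cancels. Likewise, the law of the missing entries given a record is $p(\cdot\mid x_S)$. Neither target involves $\pi$, so it is natural to ask for an objective whose minimizer does not involve it.

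A *per-record objective* consists of a set $\Theta$ and a real loss $\ell(\theta,a)$ that is $\mu$-integrable in $x_S$. Its risk is

$$R(\theta;p,\pi)=\mathbb E_{a\sim p^\pi}\,\ell(\theta,a). \tag{1}$$

The parameter may contain a detector, an imputer, and a generator. The loss may include regularizers and expectations over internal randomness, such as pseudo-abnormal samples and simulated masks.

### 3.2 Rigidity of Per-Record Objectives

We require invariance over only a small class of problems. A *histogram* is a density that is constant on the cells of a product of finite partitions. On a finite space every density is a histogram.

**Assumption 3.1.** The distributions $\mathcal P$ and mechanisms $\mathcal M$ are as follows.

1. $\mathcal P=\{p:\|\log(p/p_0)\|_\infty<\varepsilon\}$, where $p_0$ is a positive histogram and $\varepsilon\in(0,\infty]$.
2. The possible patterns are $\mathcal S=\{S:s_1\le|S|\le s_2\}$, where $0\le s_1<s_2\le m$ and $s_2\ge2$. The MCAR mechanism $\pi^0$ is positive exactly on $\mathcal S$.
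3. For a fixed $0<\delta\le\min_{S\in\mathcal S}\pi^0_S$, the class $\mathcal M$ consists of $\pi^0$ and its modifications

$$\pi_S=\pi^0_S+\delta\mathbf 1_A(x_T),\qquad \pi_T=\pi^0_T-\delta\mathbf 1_A(x_T), \tag{2}$$

where $T\subsetneq S$ belong to $\mathcal S$ and $A$ is measurable.

Mechanism (2) describes an occasional follow-up measurement triggered by values already seen. The pattern family can allow all patterns, at most one missing entry, or only records with about 80% of their entries missing.

**Theorem 3.2.** *Under Assumption 3.1, suppose that for every $p\in\mathcal P$ some $\theta_p\in\Theta$ minimizes $R(\cdot\,;p,\pi)$ simultaneously for all $\pi\in\mathcal M$. Then there are a constant $c\ge0$ and a function $b$, both independent of $p$, such that*

$$\ell\big(\theta_p,(S,x_S)\big)=-c\log p_S(x_S)+b(S,x_S) \tag{3}$$

*for all $p\in\mathcal P$, all $S\in\mathcal S$, and almost every $x_S$.*

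The proof is in Appendix A. Conversely, (3) gives

$$R(\theta_q;p,\pi)-R(\theta_p;p,\pi)=c\,\mathrm{KL}(p^\pi\|q^\pi)\ge0$$

under every MAR mechanism on $\mathcal S$. This is the population form of Rubin's result.

The theorem leaves two possibilities. If $c=0$, one parameter value is optimal for every distribution, so the objective need learn nothing. If $c>0$, then $\theta_p$ determines every observable marginal. Nothing intermediate, such as only a center or a level set, can be learned invariantly. Variational bounds are consistent with the theorem because they equal the likelihood when they are tight.

**Corollary 3.3.** *In Theorem 3.2, $c=0$ in each of the following cases:*

*(a) $\Theta$ is countable;*

*(b) $\varepsilon=\infty$ and $\ell$ is bounded;*

*(c) $\mathcal X$ is finite, $\theta_p$ is the conditional sampler of $p$, and $\ell$ is the expected output of a fixed procedure that calls the sampler a bounded number of times.*

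Part (a) applies to model selection. If the winner among finitely many detectors under a validation loss can be chosen independently of the mechanism, then it can also be chosen independently of the data distribution.

Theorem 3.2 asks for validity over a full neighborhood of distributions. The next result, proved in Appendix B, shows that a low-dimensional model can already force the same conclusion.

**Theorem 3.4.** *Let $\mathcal X$ be finite, and let $\{p_\theta\}$ be a $C^1$ family of positive densities indexed by a connected open set $\Theta\subseteq\mathbb R^d$. Suppose there is a connected graph on $[m]$ such that, for every edge $ij$ and every value of the other features, the map*

$$\theta\mapsto p_\theta(x_i,x_j\mid x_{[m]\setminus\{i,j\}})$$

*is a submersion into the simplex of laws on $\mathcal X_i\times\mathcal X_j$. Take $\mathcal M$ as in Assumption 3.1 with $s_2=m$. Suppose $\ell$ is $C^1$ in $\theta$, and each $\theta$ is a stationary point of $R(\cdot\,;p_\theta,\pi)$ for all $\pi\in\mathcal M$. Then*

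$$\ell(\theta,(S,x_S))=-c\log p_{\theta,S}(x_S)+b(S,x_S)\qquad(S\in\mathcal S)$$

*for a real constant $c$ and a fixed function $b$.*

The hypothesis holds for the Ising model on any connected graph: the two fields and the coupling of an edge parametrize its conditional $2\times2$ table. It also holds for discrete pairwise Markov random fields with free potentials on a connected graph. For these models, no smooth per-record substitute for the likelihood, such as a modified pseudo-likelihood, is valid under unknown MAR.

### 3.3 A Likelihood-Free Objective on Two Records

The restriction to single records is essential. Let $\mathcal X\subseteq\mathbb R^m$ be Borel and let $\kappa$ be a Gaussian kernel. An imputer $\mathcal I$ is a randomized map that completes a record and keeps its observed entries.

Let $\nu$ be a distribution on patterns that gives positive probability to every pattern the real mechanism can produce. Independent masking at any rate in $(0,1)$ always qualifies. Given two independent training records $a,a'$:

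1. Impute them: $Y\sim\mathcal I(a)$ and $Y'\sim\mathcal I(a')$.
2. Draw one simulated pattern $S\sim\nu$.
3. Mask and impute again: $Z\sim\mathcal I(S,Y_S)$ and $Z'\sim\mathcal I(S,Y'_S)$.

All draws use fresh randomness. Define

$$J(\mathcal I)=\mathbb E\big[\kappa(Y,Y')+\kappa(Z,Z')-\kappa(Y,Z')-\kappa(Z,Y')\big]. \tag{4}$$

**Theorem 3.5.** *Let the normal law $P$ have a density, let $\pi$ be any MAR mechanism, and let $Q$ be the law of $Y$.*

*(a) $J\ge0$, and $J=0$ for the conditional sampler of $P$.*

*(b) Suppose $J(\mathcal I)=0$. Assume either that $\mathcal I$ fills missing entries from everywhere positive densities, or that $\pi_{[m]}>0$ everywhere. Then $\mathcal I$ is a conditional sampler of $Q$ on the patterns charged by $\nu$, and $Q^\pi=P^\pi$. If $\pi_{[m]}>0$ everywhere, then $Q=P$.*

The proof is in Appendix C. For this objective the simulated mechanism need not resemble the real one. In this precise sense, MCAR masks, the default recommended by Xiao and Fan [2024], are sufficient.

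### 3.4 The Cost of Adapting to the Mechanism

Theorem 3.2 does not cover adversarial training or batch-level terms such as the Sinkhorn loss of ImAD. A method might also let its internal weights depend on the mechanism and still return a correct answer. We now allow all of these.

Let $\mathcal X=\{0,1\}^m$. A *method* consists of a set $\Theta\subseteq\mathbb R^d$, an update $\psi(\theta;a_1,\dots,a_k)\in\mathbb R^r$, and a readout $\lambda:\Theta\to\mathbb R$. An *equilibrium* is a $\theta\in\Theta$ with $\mathbb E\psi=0$ for independent records drawn from $p^\pi$.

This describes stationary points of mini-batch training, adversarial equilibria, and parametric multi-stage pipelines. The set $\Theta$ may be restricted to exclude unwanted equilibria. We call $\psi$ *piecewise Lipschitz* if $\Theta$ is a countable union of sets on each of which $\psi$ is Lipschitz in $\theta$.

The target is $\gamma(p)=\Pr_p(X_1=1)$, the false-alarm rate on complete records of the detector that reads one feature.

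**Theorem 3.6.** *Fix $\rho\in(0,1/2]$. Consider all positive $p$ and all MAR mechanisms that delete at most one entry, with probability at most $\rho$ at each $x$. Suppose the method has an equilibrium for every such pair.*

*(a) If $\psi$ is piecewise Lipschitz and every equilibrium satisfies $\lambda(\theta)=\gamma(p)$, then*

$$d\,\log_2(8k+4)\ \ge\ 2^{m-2}.$$

*(b) If $k=1$ and $r<2^{m-2}$, then for some such pair an equilibrium has $|\lambda(\theta)-\gamma(p)|\ge\rho/64$.*

The proof is in Appendix D. Maximum likelihood over all positive laws succeeds with $d=2^m-1$ and $k=1$, so part (a) is tight up to a constant for bounded batches. Under MCAR, the single equation $\psi=\mathbf 1\{1\in S\}(x_1-\theta)$ suffices. Under unknown MAR, getting this one number exactly right costs about as many weights as learning the entire distribution, and larger batches help only logarithmically.

## 4 Examples

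**Pseudo-abnormal samples** Train an unrestricted logistic discriminator between real normal records and equally many pseudo-abnormal records, drawn from $q$ and masked by $\nu$. Its optimal odds are

$$\frac{\nu_S}{\pi_S(x_S)}\cdot\frac{q_S(x_S)}{p_S(x_S)}.$$

The first factor makes a record look abnormal merely because it is rarely observed with that pattern. Theorem 3.5 gives a remedy when complete records have positive probability. Complete the normal data with a minimizer of (4), and then mask both classes with $\nu$. The optimal odds become $q_S/p_S$.

**Independent features** Under MAR, $\Pr(i\in S\mid x)=1-\sum_{S\not\ni i}\pi_S(x_S)$ does not depend on $x_i$. If the features are independent, observing feature $i$ therefore leaves its law unchanged. Every masked sum of featurewise proper losses is then valid. So the dependence hypothesis in Theorem 3.4 cannot be dropped.

## 5 Conclusion

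Among per-record objectives whose minimizers ignore the MAR mechanism, only the likelihood learns anything. Pairs of records permit a likelihood-free alternative, while exact adaptation over all distributions requires exponentially many weights.

These are population-level results. Apart from Theorem 3.6(b), they concern exact validity and do not bound the bias of approximate methods. Theorem 3.4 is limited to discrete features. We give no optimization guarantee or experiments for (4).

## A Proof for Theorem 3.2

Write $\ell_p=\ell(\theta_p,\cdot)$. We use only the inequalities $R(\theta_p;p,\pi)\le R(\theta_q;p,\pi)$. Derivatives in this appendix are in the sense of distributions.

### A.1 Two Lemmas

A *line* in a product set is a subset obtained by fixing all coordinates but one.

**Lemma A.1.** *Let $\mathcal Y$ be a product of at least two finite sets, each with at least two elements. Let $U\subseteq(0,\infty)^{\mathcal Y}$ be a connected open cone with coordinates $t_y$. Let the functions $u_y$ be locally integrable on $U$ and homogeneous of degree zero. Suppose $\partial_z(u_y-u_{y'})=0$ whenever $y,y'$ lie on a line avoiding $z$. Then there is a constant $c$ such that*

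$$\mathrm d(u_y-u_z)=-c\,\mathrm d\log(t_y/t_z)\quad\text{for all }y,z.$$

*Proof.* Fix $z$, and choose $w$ that differs from $z$ in every coordinate. Any $y\ne z$ can be joined to $w$ by lines avoiding $z$: keep one coordinate where $y$ differs from $z$, change the others to those of $w$, and change the kept coordinate last. Hence $\partial_z(u_y-u_{y'})=0$ for all $y,y'\ne z$.

It follows that $v_z:=\partial_z(u_z-u_y)$ does not depend on $y\ne z$. For $z'\ne z$, choosing $y\notin\{z,z'\}$ gives

$$\partial_{z'}v_z=\partial_z\partial_{z'}(u_z-u_y)=0.$$

Euler's identity for $u_z-u_y$ reads $t_zv_z=t_yv_y$. This common distribution is annihilated by every $\partial_{z'}$, since we may represent it with $z\ne z'$. It is therefore a constant $-c$, which proves the claim. □

**Lemma A.2.** *Under the hypotheses of Theorem 3.2, suppose (3) holds with some real $c$ on a subset $\mathcal D\subseteq\mathcal P$. Suppose every $p\in\mathcal P$ is an almost everywhere limit of a sequence in $\mathcal D$ with uniformly bounded logarithms. Then (3) holds on $\mathcal P$.*

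*Proof.* Fix $p$ and $\pi\in\mathcal M$. Put

$$r_S=\ell_p(S,\cdot)+c\log p_S-b(S,\cdot),\qquad g=\sum_S\pi_Sr_S.$$

For $q\in\mathcal D$, optimality of $\theta_q$ under $q$ and of $\theta_p$ under $p$ give

$$\mathbb E_q\,g\ge-c\,\mathrm{KL}(q^\pi\|p^\pi),\qquad \mathbb E_p\,g\le c\,\mathrm{KL}(p^\pi\|q^\pi).$$

By dominated convergence, both inequalities extend to all $q\in\mathcal P$. Taking $q=p$ gives $\mathbb E_pg=0$.

Now take $q=p(1+tf)$, with $f$ bounded and $\mathbb E_pf=0$. The first inequality gives $t\,\mathbb E_p[fg]\ge-O(t^2)$ for both signs of $t$. Thus $\mathbb E_p[fg]=0$ for all such $f$, and $g=0$ almost everywhere.

Compare $\pi^0$ with (2) for $A$ equal to the whole space. This gives $r_S=r_T$ whenever $T\subsetneq S$. The family $\mathcal S$ is connected under inclusion, so all $r_S$ coincide. Their $\pi^0$-average is zero, so each is zero. □

### A.2 Finite Feature Spaces

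Discard null points. Identify each record with its *cell* $A\subseteq\mathcal X$, the set of its completions. Let $C$ be the open convex cone of positive measures $P$ whose normalizations lie in $\mathcal P$, and write $|P|$ for total mass. Let $u_A(P)=\ell_{P/|P|}(A)$, which is homogeneous of degree zero.

**Step 1: differential identities.** For $\pi\in\mathcal M$ define

$$G^\pi_x(P)=\sum_{A\ni x}\pi(A)u_A(P),\qquad H^\pi(P)=\sum_xP_xG^\pi_x(P).$$

Optimality says that $H^\pi(P)=\min_{Q\in C}\sum_xP_xG_x^\pi(Q)$. Hence $H^\pi$ is finite and concave, and $G^\pi(P)$ is a supergradient at $P$. Consequently $H^\pi$ is locally Lipschitz, $G^\pi$ is locally bounded, and $\nabla H^\pi=G^\pi$ almost everywhere.

Let $A$ be a cell of pattern $T\subsetneq S$, and let $B$ range over the cells of pattern $S$ inside $A$. For the mechanism (2), the function $h=(H^\pi-H^{\pi^0})/\delta$ satisfies

$$h=\sum_BP(B)(u_B-u_A),\qquad \mathrm dh=\sum_B(u_B-u_A)\,\mathrm dP(B). \tag{5}$$

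In particular, each $u_B-u_A$ is measurable and locally bounded. So is each $u_A$, because $G^{\pi^0}_x$ is an average over the cells containing $x$, and these cells are connected under inclusion. The product rule now gives

$$\sum_A\pi^0(A)P(A)\,\mathrm du_A=0, \tag{6}$$

$$\sum_BP(B)\,\mathrm d(u_B-u_A)=0. \tag{7}$$

**Step 2: one maximal pattern.** Suppose a direction $v\in\mathbb R^{\mathcal X}$ has $v(B)=0$ for every $B$ in (5). Then $\partial_vh=0$. For $x\in B$ we obtain

$$\partial_v(u_B-u_A)=\partial_v\partial_xh=0.$$

So $u_B-u_A$ depends only on the masses of the cells of pattern $S$ inside $A$.

Fix $S$ with $|S|=s_2$, and apply this to each $T=S\setminus\{i\}$. For two cells on one line of the table $\mathcal X_S$, the difference of their losses depends only on the masses on that line. All differences within the table are therefore functions of its masses, and Lemma A.1 applies to $u_B-u_{B_0}$ for a fixed cell $B_0$. It yields a constant $c_S$ such that the functions

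$$\tilde u_B=u_B+c_S\log\frac{P(B)}{|P|}$$

have the same differential for all cells $B$ of pattern $S$.

**Step 3: all patterns.** Identity (7) also holds for $\tilde u$, since

$$\sum_BP(B)\,\mathrm d\log\frac{P(B)}{P(A)}=0.$$

Hence $\tilde u_A$ has that same differential for every cell $A$ whose pattern lies in $\mathcal S$ and is contained in $S$.

Suppose two maximal patterns $S,S'$ meet in $s_2-1\ge1$ features. For distinct cells $A,A'$ of pattern $S\cap S'$, the differential $\mathrm d(u_A-u_{A'})$ equals both $-c_S$ and $-c_{S'}$ times $\mathrm d\log(P(A)/P(A'))$. Thus $c_S=c_{S'}$. Such intersections connect all maximal patterns. So there is one constant $c$, and all $\tilde u_A$ share one differential $\omega$.

Identity (6) also holds for $\tilde u$, because $\sum_A\pi^0(A)P(A)=|P|$. It gives $|P|\,\omega=0$. Each $\tilde u_A$ is therefore almost everywhere constant, so (3) holds for a dense set of $p$. Lemma A.2 extends it to all of $\mathcal P$.

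### A.3 General Feature Spaces

Work modulo null sets. A *grid* is a product of finite partitions, each with at least two parts of positive measure, on whose cells $p_0$ is constant.

Fix a grid. Restrict to histograms on it and to sets $A$ in (2) that are unions of its cells. Replacing each loss by its $\mu$-average over cells leaves all risks unchanged. The finite case then shows that, for some constant $c$ and every such histogram $p\in\mathcal P$, the function

$$\ell_p(S,\cdot)-\ell_{p_0}(S,\cdot)+c\log(p_S/p_{0,S}) \tag{8}$$

integrates to zero over each cell of the grid on $\mathcal X_S$.

The constant is unchanged by refinement. To see this, sum the refined identities for a coarse histogram with $p_S\ne p_{0,S}$. Any two grids have a common refinement, so one constant serves all grids.

For a fixed histogram, (8) therefore integrates to zero over every measurable rectangle, and so vanishes almost everywhere. This proves (3) for histograms.

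Every $p\in\mathcal P$ is measurable with respect to some countable family of rectangles. Its averages over increasing grids that generate these rectangles lie in $\mathcal P$, have uniformly bounded logarithms, and converge to $p$ almost everywhere by martingale convergence. Lemma A.2 proves (3) for $p$.

Finally, $c\,\mathrm{KL}(p^{\pi^0}\|q^{\pi^0})\ge0$ for all $p,q\in\mathcal P$, and this divergence is positive for some pair. Hence $c\ge0$. □

### A.4 Proof for Corollary 3.3

Suppose $c>0$.

(a) There are uncountably many choices of a marginal $p_S$ with $S\ne\emptyset$. By (3), they require distinct parameters.

(b) When $\varepsilon=\infty$, $\log(p_S/p_{0,S})$ is unbounded over $\mathcal P$. So is $\ell_p-\ell_{p_0}$.

(c) The expected output is a polynomial in the conditional probabilities of $p$, hence a rational function of $p$. For $S\ne\emptyset$, $\log p_S(x_S)$ is not rational on any open subset of the simplex.

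Each case is a contradiction. □

## B Proof for Theorem 3.4

Write $u_A(\theta)=\ell(\theta,A)$, and let $P$ be the law with density $p_\theta$. Stationarity under $\pi^0$ and under (2) gives (6) and (7), now with ordinary differentials in $\theta$.

Fix an edge $ij$ and the values of the other features. Call the resulting copy of $\mathcal X_i\times\mathcal X_j$ a *slice*. For a line $A$ in the slice and a point $y_0\in A$, put $h=\sum_{y\in A}P(y\mid A)u_y-u_A$. By (7),

$$\mathrm dh=\sum_{y\in A\setminus\{y_0\}}(u_y-u_{y_0})\,\mathrm dP(y\mid A).$$

By the submersion hypothesis, the functions $P(y\mid A)$ in this sum can be completed to local coordinates on $\Theta$. The identity shows that $h$ depends on these functions alone. The same is then true of its partial derivatives $u_y-u_{y_0}$.

Locally, all loss differences in the slice are thus functions of its conditional law. After homogeneous extension they satisfy Lemma A.1, so

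$$\mathrm d(u_y-u_z)=-c\,\mathrm d\log(P_y/P_z)$$

within the slice. For $y\ne z$ the differential of $\log(P_y/P_z)$ never vanishes. Hence the local constant $c$ is unique, and it is constant on the connected set $\Theta$.

Slices that share a line have the same $c$. Since the graph is connected, all slices through a given point have the same $c$. Any two points differing in one feature lie in a common slice. So $c$ is global, and the functions $u_x+c\log P_x$ share one differential $\omega$.

By (7), each $u_A+c\log P(A)$ also has differential $\omega$. By (6), $\omega=0$. □

## C Proof for Theorem 3.5

Let $Q_S\mathcal I$ be the law obtained by drawing $x_S\sim Q_S$ and imputing the rest. Given $S$, the pairs $(Y,Z)$ and $(Y',Z')$ are independent and identically distributed. Hence

$$J(\mathcal I)=\sum_S\nu_S\,\mathrm{MMD}_\kappa^2(Q,\,Q_S\mathcal I).$$

For a Gaussian kernel, this discrepancy vanishes only when the two laws are equal. Thus $J\ge0$, with equality exactly when $Q_S\mathcal I=Q$ for every pattern charged by $\nu$. This condition says that $\mathcal I$ is a conditional sampler of $Q$.

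**(a)** For the conditional sampler of $P$ we have $P_S\mathcal I=P$. Therefore $Q=\sum_S\pi_SP=P$ and $J=0$.

**(b)** We have $Q=\sum_S\pi_S\,(P_S\mathcal I)$. If $\pi_{[m]}>0$, then $Q\ge\pi_{[m]}P$. If the imputer has positive densities, then $P\ll P_S\mathcal I$ for every $S$. In either case $P\ll Q$.

Put $r_S=\mathrm dP_S/\mathrm dQ_S$. Then

$$Q=\sum_S\pi_Sr_S\,(Q_S\mathcal I)=\Big(\sum_S\pi_Sr_S\Big)Q.$$

So $\sum_S\pi_Sr_S=1$ almost everywhere under $Q$, and hence under $P$. Integrating against $P$ gives $\sum_S\int\pi_Sr_S^2\,\mathrm dQ=1$. We also have $\sum_S\int\pi_Sr_S\,\mathrm dQ=1$ and $\sum_S\int\pi_S\,\mathrm dQ=1$. Therefore

$$\sum_S\int\pi_S(r_S-1)^2\,\mathrm dQ=0.$$

It follows that $\pi_SP_S=\pi_SQ_S$ for every $S$. If $\pi_{[m]}>0$, the case $S=[m]$ gives $P=Q$. □

## D Proof for Theorem 3.6

### D.1 Part (a)

Put $n=2^{m-2}$. We may assume $d<n$. We construct a family in which the target is a sum of $n$ independent quadratic irrationals, and then compare algebraic degrees.

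**Step 1: the family.** Let $z=(x_3,\dots,x_m)$ be uniform and always observed. Put $w=3/4$ and $e=\rho/5$. Choose $\alpha_z\in(0.45,0.55)$ separately for each $z$. Given $z$, assign to the values $00,01,10,11$ of $(X_1,X_2)$ the probabilities

$$1-w,\qquad w-\alpha_z,\qquad w-\alpha_z,\qquad 2\alpha_z-w.$$

Then $\gamma=n^{-1}\sum_z\alpha_z$.

If $X_1=1$, report $(1,*,z)$ with probability $e/\alpha_z$. If $X_2=1$, report $(*,1,z)$ with probability $e/\alpha_z$. These are mutually exclusive outcomes, and otherwise the complete record is reported. This mechanism is MAR and deletes an entry with probability at most $2e/0.45<\rho$.

Set $s_z=\alpha_z+ew/\alpha_z$. Given $z$, the records have the following probabilities.

| Record | $00$ | $1*$ and $*1$ (each) | $01$ and $10$ (each) | $11$ |
|---|---|---|---|---|
| Probability | $1-w$ | $e$ | $w+e-s_z$ | $2s_z-w-4e$ |

Since $\alpha_z^2>ew$, the map $\alpha_z\mapsto s_z$ is increasing. So $s$ ranges over an open box $U\subset\mathbb R^n$, and the record law is affine in $s$. Hence $\Psi_\theta(s)=\mathbb E\psi$ is a vector of polynomials of degree at most $k$. By hypothesis, the sets

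$$Z_\theta=\{s\in U:\Psi_\theta(s)=0\}$$

cover $U$, and $\gamma=\lambda(\theta)$ throughout $Z_\theta$.

**Step 2: one zero set is large.** Let $\beta(\theta)$ be the coefficient vector of $\Psi_\theta$. It is piecewise Lipschitz. The set of pairs $(\beta,s)$ such that $s\in U$ is a zero of the system with coefficients $\beta$ is semialgebraic.

By $C^1$ cell decomposition [van den Dries, 1998, Chapter 7], this set is a finite union of cells

$$\{(\beta,\varphi(\beta,t)):\beta\in B,\ t\in(0,1)^l\},$$

where $B$ is a $C^1$ submanifold, $\varphi$ is $C^1$, and the fibers over $B$ have dimension $l$.

If every $Z_\theta$ had dimension less than $n-d$, then $U$ would be covered by countably many Lipschitz images of subsets of $\mathbb R^{d+l}$ with $d+l<n$. Such images have measure zero. So some $Z_\theta$ has dimension $n-j$ with $j\le d$.

Near one of its points, this $Z_\theta$ is a graph over $n-j$ coordinates, which we call *free*. Let $K$ be the countable field generated by $e$, $\lambda(\theta)$, and the coefficients of $\Psi_\theta$. Choose a point of the graph whose free coordinates are algebraically independent over $K$, and let $K'$ be the field they generate over $K$.

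The other coordinates $y^*\in\mathbb R^j$ form an isolated real zero of

$$F(y)=\|\Psi_\theta(s_{\rm free},y)\|^2\in K'[y],\qquad \deg F\le2k.$$

**Step 3: an upper bound on degree.** We claim that

$$[K'(y^*):K']\le D:=(2k+1)^j.$$

This is immediate if $j=0$. Otherwise we use a standard deformation [Basu et al., 2006]. Take a closed ball centered at $y^*$ that contains no other zero of $F$, and minimize

$$F(y)+\frac{\eta}{2k+2}\sum_iy_i^{2k+2}$$

over it. As $\eta\downarrow0$, the minimizers $y_\eta$ converge to $y^*$. For small $\eta$ they are interior, and so satisfy $y_i^{2k+1}=-\eta^{-1}\partial_iF(y)$.

These relations lower total degree. They reduce every polynomial to a combination of the $D$ monomials whose exponents are all at most $2k$. Thus, for $g\in K'[y]$, the number $g(y_\eta)$ is an eigenvalue of a $D\times D$ matrix with entries in $K'[\eta^{-1}]$. The eigenvector is the vector of those monomials evaluated at $y_\eta$.

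Multiply the characteristic polynomial by the least power of $\eta$ that clears denominators, and let $\eta\downarrow0$. We obtain a nonzero polynomial over $K'$ of degree at most $D$ that vanishes at $g(y^*)$. The primitive element theorem proves the claim.

Each $\alpha_z$ solves $\alpha_z^2-s_z\alpha_z+ew=0$. Therefore

$$\sigma:=\sum_{z\text{ free}}\alpha_z=n\lambda(\theta)-\sum_{z\text{ not free}}\alpha_z$$

has degree at most $2^j(2k+1)^j$ over $K'$.

**Step 4: a lower bound on degree.** The free $\alpha_z$ are algebraically independent over $K$. Replacing any subset of them by $ew/\alpha_z$ defines an automorphism of the field they generate over $K$, and this automorphism fixes $K'$. These $2^{n-j}$ automorphisms send $\sigma$ to distinct rational functions. Hence $\sigma$ has degree at least $2^{n-j}$ over $K'$.

Combining the two bounds gives $2^n\le(8k+4)^j\le(8k+4)^d$. □

### D.2 Part (b)

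Now let $z=(x_2,\dots,x_m)$ be uniform on $N=2^{m-1}$ values and always observed. Put $\tau=1-\rho/2$. For $v\in[-1,1]^N$, let $X_1$ be observed with probability $t_z$, where

$$t_z=\tau+\frac{\rho v_z}2,\qquad \Pr(X_1=1\mid z)=\frac12+\frac{v_z}{8t_z}.$$

These pairs are admissible. Given $z$, the outcomes $1,0,*$ have probabilities $t_z/2+v_z/8$, $t_z/2-v_z/8$, and $1-t_z$. All three are affine in $v$.

Take an equilibrium $\theta_0$ for $v=0$. Since $k=1$, it remains an equilibrium whenever $v$ satisfies $r$ homogeneous linear equations. Add the equation $\sum_zv_z=0$, and choose a vertex $v$ of the resulting section of the cube. At least $N-r-1\ge N/2$ of its coordinates equal $\pm1$. At this vertex,

$$\gamma-\frac12=\frac1N\sum_z\frac{v_z}{8}\Big(\frac1{t_z}-\frac1\tau\Big)=-\frac{\rho}{16N}\sum_z\frac{v_z^2}{t_z\tau}\le-\frac\rho{32}.$$

The same $\theta_0$ is thus an equilibrium for two problems whose targets differ by at least $\rho/32$. Its readout errs by at least $\rho/64$ in one of them. □
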